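\documentclass[11pt, leqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[square, authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\cond}{cond}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}

\title[The SGL Fourier transform on Cartesian grids]{Uniqueness and conditioning of the SGL Fourier transform on Cartesian grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A spherical Gauss-Laguerre (SGL) expansion of bandwidth $B \geq 3$ can have degree $2B-2$ in each Cartesian variable. We ask which product grids with $N$ nodes per axis determine it, and how stably. We show that every such grid with $N \geq B$ determines it and that no smaller one does. For $B \leq N \leq 2B$, the smallest condition number attainable by any choice of nodes and weights is $\exp(\Theta((2B-N)^2/B))$, up to factors polynomial in $B$. The Gauss-Hermite grid does not attain this order: at $N \approx 2B - \sqrt{B}$, its condition number is superpolynomial for all weights, whereas the optimum is polynomial. For equispaced grids, the transition from exponential ill-conditioning to asymptotically perfect conditioning occurs at $N \sim 8B/\pi$.
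\end{abstract}

\maketitle

\section{Introduction}

For $x = [x_1,x_2,x_3] \in \R^3$, let $r$, $\vartheta$, $\varphi$ be its spherical coordinates. We work in the Hilbert space $H$ with the inner product
\begin{equation*}
\langle f, g\rangle_H \coloneqq \int_{\R^3} f(x)\,\overline{g(x)}\,\e^{-r^2}\,\mathrm{d}x .
\end{equation*}
The polynomials on $\R^3$ of total degree at most $j$ form the subspace $\Pi_j$.

\begin{definition}
The \emph{spherical Gauss-Laguerre} (SGL) \emph{basis functions} are
\begin{equation*}
H_{nlm}(x) \coloneqq \sqrt{\frac{2(n-l-1)!}{\Gamma(n+1/2)}}\; L_{n-l-1}^{(l+1/2)}(r^2)\, r^l\, Y_{lm}(\vartheta,\varphi), \qquad |m| \leq l < n,
\end{equation*}
with the generalized Laguerre polynomials $L_k^{(\alpha)}$ and the spherical harmonics $Y_{lm}$. Those with $n \leq B$ span the space $V_B$ of \emph{bandlimited functions} with bandwidth $B$.
\end{definition}

These functions are orthonormal in $H$ \citep{pw}. The polynomial $H_{nlm}$ has degree $j = 2n-l-2$, so it lies in $V_B$ if and only if
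\begin{equation}\label{eq:jl}
j + l \leq 2B-2.
\end{equation}
The basis functions of degree $j$ span $\Pi_j \ominus \Pi_{j-1}$. Moreover,
\begin{equation}\label{eq:V}
V_B = \sum_{k=0}^{B-1} r^{2k}\,\Pi_{B-1-k},
\end{equation}
because both sides are spanned by the functions $r^{2i+l}Y_{lm}$ with $i + l \leq B-1$.

\citet{pw} recover $f \in V_B$ from $(2B)^3$ samples on a spherical grid. \citet{w} developed fast transforms for arbitrary points, named Cartesian data as a motivation, and tested an iterative inverse transform on equispaced Cartesian grids. The outcome depended strongly on the extent of the grid, and the discussion there is conditional on the samples determining $f$. This leads to the question of the present paper: \emph{which Cartesian grids determine a bandlimited function, and how stably?}

\begin{definition}
For a finite set $X \subset \R^3$ with weights $w : X \to (0,\infty)$, put $\|f\|_w^2 \coloneqq \sum_{x \in X} w(x)|f(x)|^2$ and
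\begin{equation*}
\cond(X,w) \coloneqq \frac{\max\{\|f\|_w : f \in V_B,\ \|f\|_H = 1\}}{\min\{\|f\|_w : f \in V_B,\ \|f\|_H = 1\}}, \qquad \cond(X) \coloneqq \inf_w \cond(X,w).
\end{equation*}
A \emph{Cartesian grid} is a product $X_1 \times X_2 \times X_3$ of finite nonempty subsets of $\R$, not necessarily equispaced. We write $K(B,N)$ for the infimum of $\cond(X)$ over all Cartesian grids with $N$ nodes per axis.
\end{definition}

Thus $\cond(X,w)$ is the spectral condition number of the transformation matrix $[H_{nlm}(x)]$ after its rows have been scaled by $\sqrt{w(x)}$. Since $\Pi_{B-1} \subset V_B \subset \Pi_{2B-2}$, we have $K(B,N) = \infty$ for $N < B$, while Gauss-Hermite quadrature gives $K(B,N) = 1$ for $N \geq 2B-1$. We know of no earlier result on the range in between. Throughout, we assume $B \geq 3$. Uniqueness turns out to set in at the lower end of this range, wherever the nodes are placed.

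\begin{theorem}\label{thm:unique}
The samples on a Cartesian grid $X_1 \times X_2 \times X_3$ determine every $f \in V_B$ if and only if each $X_i$ has at least $B$ elements.
\end{theorem}

Stability sets in near the upper end. Our main result describes the whole transition.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for $B \leq N \leq 2B$,
\begin{equation*}
B^{-C} \exp\left(\frac{(2B-N)^2}{8B}\right) \,\leq\, K(B,N) \,\leq\, B^{C} \exp\left(C\,\frac{(2B-N)^2}{B}\right).
\end{equation*}
The upper bound is achieved with the Gaussian weights $w(x) = \e^{-r^2}$.
\end{theorem}

In this range, polynomial conditioning is therefore possible exactly when $2B - N = \mathcal{O}(\sqrt{B \log B})$. The obvious candidate for a good grid is $Z_N^3$, where $Z_N$ is the zero set of the $N$th Hermite polynomial. It is ruled out by the next theorem, which applies to arbitrary scattered points. The theorem also bears on the interplay between sampling radius and bandwidth, which \citet[Sect.\,8]{w} left for further research.

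\begin{theorem}\label{thm:slab}
There are absolute constants $c, C > 0$ such that every finite set $X$ in a slab $|x_1| \leq \rho$ with $0 < \rho < 2\sqrt{B}$ satisfies
\begin{equation*}
\cond(X) \geq B^{-C} \exp\big(c\,(4B-\rho^2)^{3/2}/\sqrt{B}\,\big).
\end{equation*}
In particular, $\cond(Z_N^3) \geq B^{-C}\exp(c\,(2B-N)^{3/2}/\sqrt{B})$ for $N < 2B$.
\end{theorem}

For $N = 2B - \lceil\sqrt{B}\rceil$, the Gauss-Hermite grid thus has condition number at least $B^{-C}\exp(cB^{1/4})$, although $K(B,N)$ is polynomially bounded.

Finally, we consider the grids used by \citet{w},
\begin{equation*}
G_{N,\kappa} \coloneqq \{-\kappa + jd : j = 0,\dots,N-1\}^3, \qquad \kappa > 0, \quad d \coloneqq 2\kappa/N.
\end{equation*}

\begin{theorem}\label{thm:equi}
Let $\mu \coloneqq \min\{\kappa, \pi/d\}$.
\begin{enumerate}
\item[(i)] If $\mu \geq 2\sqrt{B}$, then the weights $w(x) = d^3\e^{-r^2}$ on $G_{N,\kappa}$ satisfy
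\begin{equation*}
\big|\, \|f\|_w^2 - \|f\|_H^2 \,\big| \leq B^C \e^{-(\mu - 2\sqrt{B})^2/2}\, \|f\|_H^2, \qquad f \in V_B,
\end{equation*}
with an absolute constant $C$.
\item[(ii)] For each $\varepsilon \in (0,1)$, there is $c_\varepsilon > 0$ such that $\mu \leq (1-\varepsilon)\,2\sqrt{B}$ implies $\cond(G_{N,\kappa}) \geq c_\varepsilon \e^{c_\varepsilon B}$.
\end{enumerate}
\end{theorem}

For fixed $N$, the largest value of $\mu$ is $\sqrt{\pi N/2}$, taken at $\kappa = \sqrt{\pi N/2}$. Hence the stability threshold for these grids is $N \sim 8B/\pi$. Table \ref{tab} collects the three thresholds.

\begin{table}[ht]
\caption{Nodes per axis required for bandwidth $B \geq 3$.}\label{tab}
\begin{tabular}{l|l|l}
\textbf{Grid} & \textbf{Requirement} & \textbf{Threshold}\\\hline
any Cartesian grid & uniqueness & $B$\\
best Cartesian grid & polynomial conditioning & $2B - \mathcal{O}(\sqrt{B\log B})$\\
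best grid $G_{N,\kappa}$ & bounded or polynomial conditioning & $(8/\pi + o(1))B$
\end{tabular}
\end{table}

Several earlier results are related. Without the product structure, $\mathcal{O}(B^3\log B)$ suitably drawn and weighted points give a bounded condition number \citep{cm}. Two-sided exponential estimates in the spirit of Theorem \ref{thm:main} are known for univariate polynomials at equispaced points \citep{cr}, and they underlie the impossibility theorem of \citet{ptk}. The algebraic step in Theorem \ref{thm:unique} can be deduced from the strong Lefschetz property of monomial complete intersections \citep{stanley, watanabe} by a splitting into parity classes, as used by \citet[Sect.\,3]{jl}. We need a quantitative version and prove it directly. Part (i) of Theorem \ref{thm:equi} is the known Nyquist argument for the discretized harmonic oscillator \citep{somma, macridin}. We include its short proof to show that part (ii) is sharp.

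Sections \ref{sec:hermite} and \ref{sec:interp} provide the tools. Theorem \ref{thm:unique} is proved in Section \ref{sec:unique}. Section \ref{sec:lower} contains the lower bound of Theorem \ref{thm:main} and the proof of Theorem \ref{thm:slab}, and Section \ref{sec:upper} contains the upper bound. Equispaced grids are treated in Section \ref{sec:equi}. In Section \ref{sec:discussion}, we compare the results with the published experiments.

\begin{notation}
We put $R \coloneqq 2\sqrt{B}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constant factors are absorbed into powers $B^{\pm C}$.
\end{notation}

\section{Hermite functions and Gauss-Hermite quadrature}\label{sec:hermite}

Let $h_n$ be the orthonormal Hermite polynomials for the weight $\e^{-t^2}$, and let $\psi_n(t) \coloneqq h_n(t)\,\e^{-t^2/2}$. We use the classical identities \citep[Sect.\,5.5]{szego}
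\begin{gather}
\psi_n'' = (t^2-2n-1)\,\psi_n, \qquad t\,h_n = \sqrt{(n+1)/2}\;h_{n+1} + \sqrt{n/2}\;h_{n-1}, \label{eq:ode}\\
\e^{\sqrt{2}zt - z^2/2} = \pi^{1/4}\sum_{j \geq 0} h_j(t)\,\frac{z^j}{\sqrt{j!}}. \label{eq:gen}
\end{gather}

\begin{lemma}\label{lem:hermite}
\leavevmode
\begin{enumerate}
\item[(a)] We have $|\psi_n| \leq 1$. If $|t| \geq b \geq \sqrt{2n+1}$, then $|\psi_n(t)| \leq \e^{-(|t|-b)^2/2}$.
\item[(b)] All zeros of $\psi_n$ satisfy $t^2 < 2n+1$. If $2n+1-t^2 \geq \nu > 0$ on a closed interval of length $\pi/\sqrt{\nu}$, then this interval contains a zero.
\item[(c)] At every critical point of $\psi_n$, we have $|\psi_n| \geq c\,(n+1)^{-1/4}$.
\item[(d)] For $n \geq 1$, there are $\omega_a > 0$ with $\sum_{a \in Z_n}\omega_a \leq C\sqrt{n}$ such that
\begin{equation*}
\int_\R p(t)\,\e^{-t^2}\,\mathrm{d}t = \sum_{a \in Z_n}\omega_a\, p(a)\,\e^{-a^2} \qquad \text{whenever } \deg p \leq 2n-1.
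\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) \citet{indritz} shows $|\psi_n| \leq \pi^{-1/4}$. On $[b,\infty)$, the function $g = \e^{-(t-b)^2/2}$ satisfies $g'' \leq (t^2-2n-1)g$, and hence so do $g \pm \psi_n$. These two functions are nonnegative at $b$, tend to zero, and cannot have a negative minimum.

(b) For $t \geq \sqrt{2n+1}$, the product $\psi_n\psi_n'$ increases strictly to zero by \eqref{eq:ode}. So there are neither zeros nor critical points in this region. The second claim is Sturm's comparison theorem.

(c) Sonin's function $\psi_n^2 + \psi_n'^{\,2}/(2n+1-t^2)$ has derivative $2t\psi_n'^{\,2}/(2n+1-t^2)^2$, so on $t^2 < 2n+1$ it is smallest at $t = 0$. Its value there is at least $c/\sqrt{n+1}$, because $\psi_{2k}(0)^2 = \pi^{-1/2}4^{-k}\binom{2k}{k}$ and $\psi_{2k+1}'(0)^2 = (4k+2)\,\psi_{2k}(0)^2$.

(d) This is the Gauss rule. By its error formula, it does not overestimate the integral of any even power of $t$. Summing the power series of $\exp(2nt^2/(2n+1))$ gives $\sum_a \omega_a \e^{-a^2/(2n+1)} \leq \sqrt{\pi(2n+1)}$. Now use (b).
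\end{proof}

For $\alpha \in \mathbb{N}_0^3$, put $h_\alpha(x) \coloneqq \prod_i h_{\alpha_i}(x_i)$, and define $\psi_\alpha$ likewise. The $h_\alpha$ with $|\alpha| \leq j$ form an orthonormal basis of $\Pi_j$. For $j \leq 2B-2$, part (a) gives $\|\psi_j\|_\infty \leq 1$ and $\|\psi_j\|_{L^1} \leq C\sqrt{B}$. Expanding in this basis, we obtain
\begin{equation}\label{eq:nik}
B^{-C}\|f\|_H \leq \|f\,\e^{-r^2/2}\|_\infty \leq B^C\|f\|_H, \qquad f \in \Pi_{2B-2}.
\end{equation}

\section{Polynomial interpolation}\label{sec:interp}

\begin{lemma}\label{lem:lagrange}
Let $t_1,\dots,t_k \in \R$ have mutual distances at least $\tau$, and let $z \in \mathbb{C}$ satisfy $|z - t_j| \leq b$ for all $j$. Then the Lagrange polynomials $\ell_j$ of these nodes satisfy $\sum_j |\ell_j(z)| \leq \e^{2b/\tau}$.
\end{lemma}

\begin{proof}
For ordered nodes, $|\ell_j(z)| \leq (b/\tau)^{k-1}/((j-1)!\,(k-j)!)$. These bounds add up to $(2b/\tau)^{k-1}/(k-1)!$.
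\end{proof}

For Newton's formula, we use the estimate
\begin{equation}\label{eq:binom}
\left|\binom{z}{p}\right| \leq 5^p\,\e^{|z|/4}, \qquad z \in \R,\ p \in \mathbb{N}_0,
\end{equation}
which is Cauchy's inequality for $(1+\zeta)^z$ on $|\zeta| = 1/5$.

In the variables $y = [y_1,y_2,y_3]$, let $S \coloneqq y_1+y_2+y_3$ and
\begin{equation*}
W_a \coloneqq \operatorname{span}\{S^k y^\beta : k + 2|\beta| \leq 2a+1\}.
\end{equation*}
This space is invariant under translations and under permutations of the variables.

\begin{lemma}\label{lem:cube}
Let $a \in \mathbb{N}$, $a \geq 1$, and let $\nabla_1,\nabla_2,\nabla_3$ be either the three partial derivatives or the three forward differences with step one. Then every $g \in W_a$ satisfies
\begin{equation*}
\max_{\alpha \in \mathbb{N}_0^3}|\nabla^\alpha g(0)| \leq C^a \max_{\alpha \in \{0,\dots,a\}^3}|\nabla^\alpha g(0)|.
\end{equation*}
\end{lemma}

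\begin{proof}
Pass to the coordinates $y_1,y_2,S$, and assign them the weights $2,2,1$. Then $W_a$ consists of the polynomials of weighted degree at most $2a+1$. The operators $U_i \coloneqq \nabla_i - \nabla_3$, $i = 1,2$, lower the weighted degree by at least two, and $\nabla_3$ lowers it by at least one.

Fix $m = |\alpha|$. If $m \leq a$, then $\alpha$ lies in the cube $\{0,\dots,a\}^3$. If $m > 2a+1$, then $\nabla^\alpha g = 0$.

For $m = a+1$, only the three pure powers $\nabla_i^{a+1}$ lie outside the cube. Expand the identity $(\nabla_1-\nabla_3)(\nabla_2-\nabla_3)^a g = 0$. Every term except $\pm\nabla_3^{a+1}g$ has its index in the cube. This bounds $\nabla_3^{a+1}g(0)$, and the other two powers follow by symmetry.

Now let $a+2 \leq m \leq 2a+1$ and $t \coloneqq 2a+1-m$, so that $0 \leq t \leq a-1$. Substituting $\nabla_i = \nabla_3 + U_i$ gives
\begin{equation*}
\nabla^\alpha g(0) = \sum_{p+q \leq t}\binom{\alpha_1}{p}\binom{\alpha_2}{q}\,U_1^pU_2^q\nabla_3^{m-p-q}g(0),
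\end{equation*}
since the terms with $p+q > t$ vanish. On the level $|\alpha| = m$, the left-hand side is therefore a polynomial $F(\alpha_1,\alpha_2)$ of degree at most $t$. As $m-t = 2(a-t)+1 \leq 3(a-t)$, there is $b \in \{0,\dots,a-t\}^3$ with $|b| = m-t$. All indices $b + [i,j,t-i-j]$ with $i,j \geq 0$ and $i+j \leq t$ lie in the cube. The forward differences of $F$ at $[b_1,b_2]$ are thus at most $2^t$ times the maximum over the cube. Newton's formula for $F$ and \eqref{eq:binom} complete the proof.
\end{proof}

\section{Uniqueness}\label{sec:unique}

Split $f \in V_B$ according to its parity in each variable,
\begin{equation}\label{eq:parity}
f(x) = \sum_{\sigma \in \{0,1\}^3} x^\sigma g_\sigma(x_1^2,x_2^2,x_3^2).
\end{equation}
By \eqref{eq:V}, $g_\sigma$ is a combination of terms $S^ky^\beta$ with $k+2|\beta|+|\sigma| \leq B-1$. Hence only $|\sigma| \leq B-1$ occurs, and
\begin{equation}\label{eq:a}
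g_\sigma \in W_{a}, \qquad a = a(\sigma) \coloneqq \lfloor (B-1-|\sigma|)/2\rfloor.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
If $\#X_i < B$, then $\prod_{t \in X_i}(x_i-t)$ lies in $V_B$ and vanishes on the grid.

For the converse, we use the Combinatorial Nullstellensatz \citep[Thm.\,1.2]{alon}: if a polynomial contains a monomial $x^\alpha$ of maximal total degree with $\alpha_i < \#X_i$ for all $i$, then it does not vanish identically on the grid. By \eqref{eq:V}, the leading homogeneous part of an element of $V_B$ again lies in $V_B$. It therefore suffices to show that $f \in V_B$ is zero if it contains no monomial with all exponents at most $B-1$.

Consider a component $g_\sigma$ of such an $f$. For $\alpha \in \{0,\dots,a\}^3$, we have $2\alpha_i+\sigma_i \leq B-1$, so the coefficient of $y^\alpha$ in $g_\sigma$ vanishes. If $a \geq 1$, Lemma \ref{lem:cube} for derivatives gives $g_\sigma = 0$. If $a = 0$, then $g_\sigma = b_0+b_1S$. Choose $i$ with $\sigma_i$ minimal. The exponents of $x^\sigma$ and $x^\sigma x_i^2$ are at most $\max\{2,|\sigma|\} \leq B-1$, so $b_0 = b_1 = 0$.
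\end{proof}

\begin{remark}
A product of $B-1$ equations of spheres or planes lies in $V_B$. Hence, for $B \geq 3$, no Cartesian grid with $B$ nodes per axis can be covered by fewer than $B$ spheres and planes. For $B = 2$, this and Theorem \ref{thm:unique} fail, because the vertices of a box lie on a sphere.
\end{remark}

\section{Lower estimates for the condition number}\label{sec:lower}

A polynomial in $x_1$ alone lies in $V_B$ only if its degree is below $B$. The lower bound in Theorem \ref{thm:main} rests on the fact that it stays very close to $V_B$ up to almost twice this degree. Let $P$ be the orthogonal projection of $H$ onto $V_B$.

\begin{lemma}\label{lem:ridge}
Let $g(x) = p(x_1)$ with $\deg p \leq m$, where $1 \leq m \leq 2B-2$. Then
\begin{equation*}
\|g-Pg\|_H \leq 2\sqrt{B}\,\e^{-(2B-m)^2/(4m)}\,\|g\|_H.
\end{equation*}
\end{lemma}

\begin{proof}
Since $P$ preserves the mutually orthogonal spaces $\Pi_j \ominus \Pi_{j-1}$, it suffices to treat $p = h_j$ with $j \leq m$. For a unit vector $\xi$, put $g_\xi(x) \coloneqq \pi^{-1/2}h_j(\xi \cdot x)$. Integrating a product of two generating functions \eqref{eq:gen} gives $\langle g_\xi,g_\zeta\rangle_H = (\xi\cdot\zeta)^j$.

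The component of $g_\xi$ of angular order $l$ is a radial function, independent of $\xi$, times the Legendre polynomial $P_l(\xi\cdot x/r)$. Let $\lambda_l$ be its squared norm. By the addition theorem for spherical harmonics,
\begin{equation*}
t^j = \sum_{l \leq j}\lambda_l\,P_l(t)
\end{equation*}
for $t \in [-1,1]$, and hence for all $t$. For $y \geq 0$, we have
\begin{equation*}
P_l(\cosh y) = 4^{-l}\sum_{i=0}^l\binom{2i}{i}\binom{2l-2i}{l-i}\e^{(l-2i)y} \geq \frac{\e^{ly}}{2l+1}.
\end{equation*}
Only orders $l \equiv j \pmod 2$ occur, so by \eqref{eq:jl} the components outside $V_B$ have $l \geq 2B-j \geq 2B-m$. Consequently,
\begin{equation*}
\|g_\xi-Pg_\xi\|_H^2 \leq \sum_{l \geq 2B-m}\lambda_l \leq 4B\,\e^{-(2B-m)y}\cosh^j y \leq 4B\,\e^{-(2B-m)y+my^2/2}.
\end{equation*}
Choose $y = (2B-m)/m$.
\end{proof}

The weights are arbitrary and the nodes may be far from the origin, so we must still control $\|g - Pg\|_w$. Put $M(t) \coloneqq \max_{j \leq 2B-2}|h_j(t)|$.

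\begin{lemma}\label{lem:extend}
If $\|f\|_w \leq \|f\|_H$ for all $f \in V_B$, then $\|g\|_w \leq B^C\|g\|_H$ for all $g \in \Pi_{2B-2}$.
\end{lemma}

\begin{proof}
Rotate a given point $x$ to $[r,0,0]$ and expand the rotated polynomial in the $h_\alpha$. Since $|h_j(0)| \leq 1$, this gives $|g(x)| \leq B^C\|g\|_H\,M(r)$. It remains to bound $\|h_j(r)\|_w$ for $j \leq 2B-2$.

For even $j$, the function $h_j(r)$ lies in $V_B$. For odd $j$, we have $|h_j(r)| \leq |rh_j(r)|+|h_j(r)/r|$, and both $rh_j(r)$ and $h_j(r)/r$ lie in $V_B$. The squared $H$-norms of these functions are of the form $2\pi\int_\R t^{2i}\psi_j(t)^2\,\mathrm{d}t$ with $i \in \{0,1,2\}$. By the recurrence in \eqref{eq:ode}, they are at most $CB^2$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $g(x) = p(x_1)$ and $m$ be as in Lemma \ref{lem:ridge}, with $\|g\|_H = 1$. If $|p(x_1)| \leq \theta M(x_1)$ for all $x \in X$, then
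\begin{equation*}
1/\cond(X) \leq B^C\big(\theta+\e^{-(2B-m)^2/(4m)}\big).
\end{equation*}
\end{lemma}

\begin{proof}
If $\|g-Pg\|_H > 1/2$, the claim follows from Lemma \ref{lem:ridge} and $\cond(X) \geq 1$. Otherwise, $\|Pg\|_H \geq 1/2$. Scale any given weights so that the numerator of $\cond(X,w)$ equals one. Lemma \ref{lem:extend}, applied to each $h_j(x_1)$ and to $g-Pg$, yields
\begin{equation*}
\|Pg\|_w \leq \|g\|_w+\|g-Pg\|_w \leq B^C\big(\theta+\|g-Pg\|_H\big).
\end{equation*}
Now apply Lemma \ref{lem:ridge}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
For $N \geq 2B-1$, the bound is trivial. Otherwise, apply Lemma \ref{lem:test} to a multiple of $\prod_{t \in X_1}(x_1-t)$, with $m = N$ and $\theta = 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slab}]
Let $\nu \coloneqq 4B-\rho^2$. We may assume $\nu^{3/2} \geq 216\sqrt{B}$, since otherwise the claim is trivial. In particular, $\nu \geq 36$. Put $L \coloneqq \lfloor\nu/16\rfloor$, $n \coloneqq 2(B-1-L)$, and
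\begin{equation*}
f_0(x) \coloneqq h_n(r), \qquad f_1(x) \coloneqq h_n(r)\,T_L(x_1/\rho),
\end{equation*}
with the Chebyshev polynomial $T_L$. Both functions lie in $V_B$ by \eqref{eq:V}, and $|f_1| \leq |f_0|$ on $X$. Hence $\cond(X) \geq \|f_1\|_H/\|f_0\|_H \geq B^{-C}\|f_1\|_H$.

We have $2n+1 \geq 4B-\nu/3$. The positive $t$ with $4B-2\nu/3 \leq t^2 \leq 4B-\nu/2$ form an interval of length at least $\nu/(24\sqrt{B}) \geq \pi\sqrt{6/\nu}$, on which $2n+1-t^2 \geq \nu/6$. By Lemma \ref{lem:hermite}(b), this interval contains a zero of $\psi_n$. To its right lies a critical point $t_0$, and $t_0^2 \geq \rho^2+\nu/3$. From \eqref{eq:nik}, Lemma \ref{lem:hermite}(c), and $T_L(t) \geq \frac12(1+\sqrt{t^2-1})^L$ for $t \geq 1$, we obtain
\begin{equation*}
\|f_1\|_H \geq B^{-C}|\psi_n(t_0)|\,T_L(t_0/\rho) \geq B^{-C}\big(1+\sqrt{\nu/(12B)}\big)^L \geq B^{-C}\e^{c\nu^{3/2}/\sqrt{B}}.
\end{equation*}
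For $Z_N^3$, take $\rho^2 = 2N+1$, so that $\nu \geq 2B-N$.
\end{proof}

\section{Construction of the grids}\label{sec:upper}

In this section, we write $u \coloneqq f\,\e^{-r^2/2}$ for $f \in V_B$. We use one construction for each end of the range $B \leq N \leq 2B$.

\begin{theorem}\label{thm:sqrt}
Let $Y$ consist of the $B$ numbers $\pm\sqrt{j}$, $1 \leq j \leq B/2$, and, if $B$ is odd, $0$. Then $\|u\|_\infty \leq C^B\max_{Y^3}|u|$ for all $f \in V_B$.
\end{theorem}

\begin{proof}
For $B \leq 5$, this follows from Theorem \ref{thm:unique}. Let $B \geq 6$, so that $a \geq 1$ in \eqref{eq:a}, and put $A \coloneqq \max_{Y^3}|f| \leq \e^{3B/4}\max_{Y^3}|u|$. Since $Y$ is symmetric, each summand in \eqref{eq:parity} is bounded by $A$ on $Y^3$.

If $B$ is even or $\sigma \neq 0$, then $a+1 \leq B/2$, and so $|g_\sigma| \leq A$ on $\{1,\dots,a+1\}^3$. In the remaining case, $|g_\sigma| \leq A$ on $\{0,\dots,a\}^3$. At the lowest corner of the respective cube, the forward differences of $g_\sigma$ with index in $\{0,\dots,a\}^3$ are at most $8^aA$. By Lemma \ref{lem:cube} and translation invariance, all forward differences there are at most $C^BA$. Newton's formula and \eqref{eq:binom} now give
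\begin{equation*}
|g_\sigma(x_1^2,x_2^2,x_3^2)| \leq C^BA\,\e^{r^2/4}, \qquad x \in \R^3.
\end{equation*}
Since $x^\sigma\e^{-r^2/4}$ is bounded, the claim follows.
\end{proof}

\begin{theorem}\label{thm:near}
There is an absolute constant $c_0 > 0$ with the following property. For every integer $s$ with $\sqrt{B} \leq s \leq c_0B$, there is a set $Y \subset \R$ of at most $2B-s$ nodes such that
\begin{equation*}
\|u\|_\infty \leq B^C\e^{Cs^2/B}\max_{Y^3}|u|, \qquad f \in V_B.
\end{equation*}
\end{theorem}

The idea is to take a smaller Gauss-Hermite grid and to add nodes near the origin and near $\pm R$. Quadrature recovers everything except the part of $f$ of nearly maximal degree. By \eqref{eq:jl}, that part has small angular order, and it can be recovered along circles.

Fix $\gamma \coloneqq \e^{-41}$ and put
\begin{equation*}
n \coloneqq 2B-4s, \qquad E \coloneqq Z_n \cup \{t : |t| \leq \gamma R\} \cup \{t : |t| \geq (1-\gamma)R\}.
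\end{equation*}
We will impose finitely many smallness conditions on $c_0$, and none of the constants $C$ in the next two proofs depends on $c_0$. Note that $B \geq c_0^{-2}$. For $|t| \leq (1-\gamma)R$ and small $c_0$, we have $2n+1-t^2 \geq 4\gamma B-8s \geq \gamma B$. By Lemma \ref{lem:hermite}(b),
\begin{equation}\label{eq:dense}
\text{every closed interval of length $\pi/\sqrt{\gamma B}$ in $[-(1-\gamma)R,(1-\gamma)R]$ meets $Z_n$.}
\end{equation}
In particular, every closed interval of this length in $\R$ meets $E$.

\begin{lemma}\label{lem:nodes}
There is a set $Y \supset Z_n$ of at most $n+3s$ nodes such that every $v = p\,\e^{-t^2/2}$ with $\deg p \leq 2B-2$ and $\|v\|_\infty \leq 1$ satisfies
\begin{equation*}
\sup_E|v| \leq B^C\big(\max_Y|v|+\e^{-s}\big).
\end{equation*}
\end{lemma}

\begin{proof}
Consider the three intervals $I = [t_0-\gamma R,t_0+\gamma R]$ with $t_0 \in \{0,\pm R\}$. In each, choose weighted Fekete points, that is, a set $F_I$ of $s$ points maximizing $|\det[\psi_n(t)\,t^j]_{t \in F_I,\,0 \leq j<s}|$. By Cramer's rule,
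\begin{equation}\label{eq:fekete}
\max_I|\psi_nq| \leq s\max_{F_I}|\psi_nq| \qquad \text{whenever } \deg q < s.
\end{equation}
Let $Y$ be the union of $Z_n$ and the three sets $F_I$.

Division of $p$ by $h_n$ gives $v = v_0+\psi_nG$, where $v_0 \in \operatorname{span}\{\psi_j : j<n\}$ and $\deg G < 4s$. Since $v_0 = v$ on $Z_n$, Lemma \ref{lem:hermite}(d) shows that the coefficients of $v_0$ are $\sum_a\omega_av(a)\psi_j(a)$. Hence
\begin{equation*}
\|v_0\|_\infty \leq B^C\max_Y|v|, \qquad \|\psi_nG\|_\infty \leq B^C.
\end{equation*}
By Lemma \ref{lem:hermite}(c), $|G| \leq B^C$ at all critical points of $\psi_n$.

Divide $[-R/2,R/2]$ into $8s$ intervals of equal length. For small $c_0$, each contains two zeros of $\psi_n$ by \eqref{eq:dense}, and thus a critical point. Choose one critical point in every second interval and interpolate $G$ at these $4s$ points. Lemma \ref{lem:lagrange} with $\tau = R/(8s)$ and $b = 5R/2$ yields $|G(z)| \leq B^C\e^{40s}$ for all complex $|z| \leq 2R$.

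Let $q$ be the Taylor polynomial of $G$ of degree $s-1$ at $t_0$. Cauchy's inequality on the disk of radius $R$ about $t_0$ gives
\begin{equation*}
\max_I|G-q| \leq B^C\e^{40s}\gamma^s/(1-\gamma) \leq B^C\e^{-s}.
\end{equation*}
On $I$, the functions $v$ and $\psi_nq$ therefore differ by at most $B^C(\max_Y|v|+\e^{-s})$. With \eqref{eq:fekete}, this proves the claim on the three intervals.

On $Z_n$, the claim is trivial. For $|t| \geq (1+\gamma)R$, we expand $v$ in the $\psi_j$ and obtain $|v(t)| \leq B^C\e^{-2\gamma^2B} \leq B^C\e^{-s}$ from Lemma \ref{lem:hermite}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:near}]
Take $Y$ from Lemma \ref{lem:nodes}. Since $V_B$ is closed under conjugation, we may assume that $f$ is real and $\|u\|_\infty = 1$. Put
\begin{equation*}
\delta \coloneqq \max_{Y^3}|u|, \qquad \eta \coloneqq B^{C_1}(\delta+\e^{-s}),
\end{equation*}
where $C_1$ is a sufficiently large absolute constant. We have to bound $\delta$ from below.

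\emph{Step 1: $u$ is small on many planes.} Applying Lemma \ref{lem:nodes} in one variable after the other gives
\begin{equation}\label{eq:E3}
|u| \leq \eta \quad \text{on } E^3.
\end{equation}
Write $u = \sum_{|\alpha| \leq 2B-2}u_\alpha\psi_\alpha$, where $|u_\alpha| \leq B^C$ by \eqref{eq:nik}. If all $\alpha_i \leq 2B-8s$, then $fh_\alpha$ has degree less than $2n$ in each variable, and Lemma \ref{lem:hermite}(d) shows
\begin{equation}\label{eq:low}
|u_\alpha| \leq B^C\delta.
\end{equation}
Every other $\alpha$ in the sum has two entries below $8s$. For small $c_0$, we have $4\sqrt{s} \leq \gamma R/4$, so Lemma \ref{lem:hermite}(a) gives $|\psi_j(t)| \leq \e^{-8s}$ for $j<8s$ and $|t| \geq \gamma R/2$. It follows that $|u(x)| \leq \eta$ whenever two coordinates of $x$ have modulus at least $\gamma R/2$. Together with \eqref{eq:E3}, this proves
\begin{equation}\label{eq:planes}
|u(x)| \leq \eta \quad \text{whenever some coordinate satisfies $x_i \in E$ and $|x_i| \geq \gamma R/2$.}
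\end{equation}

\emph{Step 2: reduction to small angular order.} Let $\tilde{u}$ be the sum of the terms $u_\alpha\psi_\alpha$ with $|\alpha| > 2B-8s$. By \eqref{eq:low}, $\|u-\tilde{u}\|_\infty \leq \eta$. The polynomial $\tilde{u}\,\e^{r^2/2}$ consists of the terms of degree $j > 2B-8s$ in the SGL expansion of $f$. By \eqref{eq:jl}, these have $l<8s$. On every circle centered at the origin, $\tilde{u}$ is thus a real trigonometric polynomial of degree at most $8s$.

\emph{Step 3: interpolation along a circle.} Put
\begin{equation*}
\tau \coloneqq \frac{1}{400s}, \qquad k \coloneqq \left\lceil\frac{2}{\gamma^{3/2}B\tau^2}\right\rceil.
\end{equation*}
Since $s^2 \geq B$, we have $k \leq Cs^2/B \leq Cc_0s$. We may therefore assume $k\tau \leq \gamma/16$ and $8k \leq s/2$. We claim that
\begin{equation}\label{eq:eta}
\eta \geq \e^{-8k}/4.
\end{equation}

This is clear for $\eta \geq 1$, so let $\eta<1$, and let $|u(x^*)| = 1$. By \eqref{eq:planes}, all coordinates of $x^*$ have modulus less than $R$. By \eqref{eq:E3}, one of them has modulus greater than $\gamma R$. As $E$ is symmetric, we may assume $x_1^*>\gamma R$. Thus $r^* \coloneqq \|x^*\|_2$ lies in $[\gamma R,2R]$. With $e_1 = [1,0,0]$ and a suitable unit vector $\xi \perp e_1$, the circle
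\begin{equation*}
x(\phi) \coloneqq r^*(e_1\cos\phi+\xi\sin\phi)
\end{equation*}
passes through $x^*$ at an angle $\phi^* \in [0,\pi/2)$.

On $[\phi^*,\phi^*+4k\tau]$, its first coordinate is at least $\gamma R-8Rk\tau \geq \gamma R/2$. In particular, $\phi<\pi/2$ there. Consider the $k$ subintervals
\begin{equation*}
[\phi^*+2j\tau,\ \phi^*+(2j+1)\tau], \qquad j = k,\dots,2k-1.
\end{equation*}
On each of them, $\sin\phi \geq k\tau$, so the first coordinate sweeps an interval of length at least $\gamma Rk\tau^2 \geq 4/\sqrt{\gamma B}$. This interval meets $E$. By \eqref{eq:planes}, the $j$th subinterval contains an angle $\phi_j$ with $|u(x(\phi_j))| \leq \eta$.

The trigonometric polynomial $F(\phi) \coloneqq \tilde{u}(x(\phi))$ now satisfies
\begin{equation*}
|F(\phi_j)| \leq 2\eta, \qquad |F(\phi^*)| \geq 1-\eta, \qquad \|F^{(k)}\|_\infty \leq (8s)^k(1+\eta),
\end{equation*}
the last by Bernstein's inequality. Interpolate $F$ at the $k$ nodes $\phi_j$ by an algebraic polynomial in $\phi$. Lemma \ref{lem:lagrange} with $b = 4k\tau$ and the remainder formula give
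\begin{equation*}
1-\eta \leq 2\eta\,\e^{8k}+\frac{(32sk\tau)^k}{k!}(1+\eta) \leq 2\eta\,\e^{8k}+\frac{1+\eta}{4},
\end{equation*}
because $k! \geq (k/\e)^k$ and $32\e s\tau<1/4$. This proves \eqref{eq:eta}.

Finally, for small $c_0$ we have $8B^{C_1} \leq \e^{\sqrt{B}/2} \leq \e^{s/2}$, so that $B^{C_1}\e^{-s} \leq \e^{-8k}/8$. Now \eqref{eq:eta} yields $\delta \geq B^{-C_1}\e^{-8k}/8$, and $k \leq Cs^2/B$ completes the proof.
\end{proof}

\begin{remark}
Combining Bernstein's inequality with a local polynomial estimate, as in Step 3, is familiar from proofs of Logvinenko-Sereda inequalities (cf.\ \citep{kov}). The exponent $s^2/B$ has a geometric source. The planes in \eqref{eq:planes} cut the circle densely enough for degree $8s$, except within an angle of order $s/B$ of the axis. Bridging this gap costs a factor exponential in the product of degree and angle.
\end{remark}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
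Let $s \coloneqq \max\{2B-N,\lceil\sqrt{B}\rceil\}$, so that $s^2/B \leq (2B-N)^2/B+4$. If $s \leq c_0B$, take $Y$ from Theorem \ref{thm:near}. Otherwise, $B \leq c_0^{-2}s^2/B$, and we take $Y$ from Theorem \ref{thm:sqrt}. In both cases, add arbitrary nodes until $\#Y = N$. For $w = \e^{-r^2}$ on $Y^3$, we obtain
\begin{equation*}
B^{-C}\e^{-Cs^2/B}\|u\|_\infty \leq \max_{Y^3}|u| \leq \|f\|_w \leq N^{3/2}\|u\|_\infty.
\end{equation*}
The claim follows from \eqref{eq:nik}.
\end{proof}

\section{Equispaced grids}\label{sec:equi}

\begin{proof}[Proof of Theorem \ref{thm:equi}]
(i) Let $i,j \leq 2B-2$. The Hermite functions are eigenfunctions of the Fourier transform. For $|\omega| \geq 2R$, Lemma \ref{lem:hermite}(a) therefore gives
\begin{equation*}
\left|\int_\R\psi_i(t)\psi_j(t)\,\e^{-\mathrm{i}\omega t}\,\mathrm{d}t\right| \leq \int_\R|\psi_i(\xi)\psi_j(\omega-\xi)|\,\mathrm{d}\xi \leq C\sqrt{B}\,\e^{-(|\omega|/2-R)^2/2}.
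\end{equation*}
By Poisson summation and $\pi/d \geq \mu$, the sum of $d\,\psi_i\psi_j$ over $-\kappa+d\mathbb{Z}$ differs from $\delta_{ij}$ by at most $C\sqrt{B}\,\e^{-(\mu-R)^2/2}$. The lattice nodes missing from the grid have modulus at least $\kappa \geq \mu$. Since $d \leq \pi/R \leq 1$, they contribute at most $C\e^{-(\mu-R)^2}$.

The univariate discrete Gram matrix is thus within $B^C\e^{-(\mu-R)^2/2}$ of the identity in the spectral norm. The same holds, with a larger $C$, for its third Kronecker power. Since $V_B \subset \Pi_{2B-2}$, this proves (i).

(ii) In this part, constants may depend on $\varepsilon$, and we may assume that $B$ is large. If $\kappa \leq (1-\varepsilon)R$, then Theorem \ref{thm:slab} applies with $\rho = (1-\varepsilon)R$. Otherwise, $\pi/d \leq (1-\varepsilon)R$, and we can choose an integer multiple $\omega$ of $\pi/d$ in $[1,(1-\varepsilon)R]$. The function $\sin(\omega(t+\kappa))$ vanishes at all nodes, and its norm for the weight $\e^{-t^2}$ lies between two positive constants. Let $p$ be its Hermite partial sum of degree $m \coloneqq \lfloor 2(1-\varepsilon)B\rfloor$.

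Put $q_j(\beta) \coloneqq (\e^{-\beta}\beta^j/j!)^{1/2}$. We have $q_j \leq 1$ and $q_{j+1} = q_j\sqrt{\beta/(j+1)}$. Hence, for fixed $0<a<b$, the tail $\sum_{j \geq bB}q_j(\beta)$ is exponentially small in $B$, uniformly for $0 \leq \beta \leq aB$.

By \eqref{eq:gen} with $z = \pm\mathrm{i}\omega/\sqrt{2}$, the Hermite coefficients of the sine are bounded by $\pi^{1/4}q_j(\omega^2/2)$, and $\omega^2/2 \leq 2(1-\varepsilon)^2B$. It follows that $c \leq \|p(x_1)\|_H \leq C$ and
\begin{equation}\label{eq:sine}
|p(t)| \leq \e^{-cB}\e^{t^2/2} \quad \text{at all nodes } t.
\end{equation}
By Lemma \ref{lem:test}, it suffices to show that $|p(t)| \leq B^C\e^{-cB}M(t)$ at all nodes.

First let $t^2 \leq 4(1-\varepsilon/3)B$. Then \eqref{eq:gen} with $z = t/\sqrt{2}$ gives $1 \leq \pi^{1/4}\sum_j|\psi_j(t)|\,q_j(t^2/2)$, and the terms with $j>2B-2$ contribute at most $1/2$. Hence $\e^{t^2/2} \leq CB\,M(t)$, and \eqref{eq:sine} applies.

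Now let $t^2>4(1-\varepsilon/3)B$. For $t>0$, induction with the recurrence in \eqref{eq:ode} shows that $h_j(t)/h_{j-1}(t) \geq t/\sqrt{2j}$ as long as $2j \leq t^2$. Indeed, the induction step reads
\begin{equation*}
\sqrt{(j+1)/2}\;\frac{h_{j+1}(t)}{h_j(t)} \geq t-\frac{j}{t} \geq \frac{t}{2}.
\end{equation*}
By parity, $|h_j(t)| \geq (1+c)|h_{j-1}(t)|$ for $1 \leq j \leq 2(1-2\varepsilon/3)B$ and either sign of $t$. Therefore $|p(t)| \leq C\sqrt{B}\max_{j \leq m}|h_j(t)| \leq B^C\e^{-cB}M(t)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have not run new experiments, but the results can be compared with those of \citet[Sect.\,8]{w}, where $B \in \{8,16\}$, so that $R \approx 5.66$ and $R = 8$.

The test with $B = 16$ and $N = 25$ involves polynomials of degree $30$, so tensor-product interpolation does not guarantee uniqueness. Theorem \ref{thm:unique} does. For $\kappa = 5$, we have $\mu = 5<R$ for each of $N = 25,50,100$. This agrees with the report that convergence was slow and hardly affected by refining the grid. For $N = 50$ and $\kappa = 6,8,10$, we have $\mu = 6$, $\mu = 8$, and $\mu \approx 7.85$. The midpoint rule was reported to perform best for $\kappa = 8$, then for $\kappa = 10$, and worst for $\kappa = 6$, which is the order of these values. The comparison is qualitative, as our constants are unspecified and the bandwidths are small.

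For practice, Theorem \ref{thm:equi} suggests $\kappa = \sqrt{\pi N/2}$ together with Gaussian weights. If $N \geq (1+\varepsilon)8B/\pi$ for a fixed $\varepsilon>0$, the matrix of the weighted normal equations is then exponentially close to the identity as $B \to \infty$.

The construction in Theorem \ref{thm:near} is of asymptotic interest only, since we have made no attempt to obtain moderate constants. We leave two questions open. The first is whether $B\log K(B,N)/(2B-N)^2$ converges in the range $\sqrt{B\log B} \ll 2B-N \ll B$. The second is whether $K(B,N)$ stays bounded for $2B-N = \mathcal{O}(\sqrt{B})$.

\end{document}
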